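\documentclass{svproc}
\usepackage{amsmath,amssymb}

\begin{document}
\mainmatter
\title{Sharp Limits of Consistent Diffusion for Semi-Supervised Graph Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Consistent Diffusion}
\institute{}
\maketitle

\begin{abstract}
The Dirichlet classifier labels the nodes of a graph by diffusing heat from a few seeds and centering the temperatures at equilibrium. Bonald and De Lara proved that it makes no error on a complete weighted block model, whatever the seeds and the class sizes. We determine how far this guarantee extends. For two classes in a connected graph of large maximum degree $d$, the largest number of edges between the classes that is compatible with the guarantee is $(\pi+o(1))d^2$, where $\pi$ is the proportion of nodes in the smaller class, however large the graph. If the mean temperature is replaced by the best threshold in hindsight, this number becomes $(\frac12+o(1))d^2$. Centering is thus asymptotically optimal if and only if the classes are balanced. Beyond these limits, a cut of $m$ edges forces of the order of $m/d^2$ errors for some seeds, which is tight up to logarithmic factors.
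\end{abstract}

\section{Introduction}

A standard way to classify the nodes of a graph is to hold the labeled nodes, or \emph{seeds}, at fixed temperatures and to read the other labels from the equilibrium \cite{zhu}. The same idea, with two seeds and an adaptive threshold, is used for community detection \cite{wu}. With few seeds, the equilibrium tends to be almost flat \cite{nadler}, and shifting the temperatures before the decision greatly improves the results \cite{poisson}. Bonald and De Lara \cite{bonald} take the mean temperature as the shift. They prove that the resulting \emph{Dirichlet classifier} labels every node of an assortative block model correctly, for every choice of the seeds. We call this property \emph{uniform consistency}. Their model is a complete weighted graph, and they ask for an extension to random graphs.

In this paper, we find the largest cut for which uniform consistency is possible. Take any connected graph of maximum degree $d$, split into two classes joined by $m$ edges, with a proportion $\pi\le\frac12$ of the nodes in the smaller class. We prove that the Dirichlet classifier cannot be uniformly consistent beyond $m\approx \pi d^2$. Our main result is that no other threshold can go beyond $d^2/2$: if $m\ge d^2/2$ and $d\ge 11$, there are two seeds for which the temperatures are not even in the right order. Both constants, $\pi$ and $\frac12$, are attained asymptotically by graphs of arbitrarily large size. So the insensitivity to the seeds proved in \cite{bonald} survives on sparse graphs only for very small cuts, and the insensitivity to the class sizes does not survive.

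To our knowledge, these are the first limits of this kind that apply to every graph. Earlier negative results concern specific families, such as geometric graphs \cite{nadler} or graphs of large diameter in online learning \cite{herbster}. Positive results on stochastic block models, such as \cite{avrachenkov,drenska}, assume a sufficient proportion of seeds and are compatible with our bounds.

Section \ref{sec:dir} recalls the Dirichlet problem and section \ref{sec:algo} defines the decision rules. The bounds are stated in section \ref{sec:analysis}, and the graphs that attain them in section \ref{sec:ex}. Section \ref{sec:conc} lists some open questions.

\section{Dirichlet problem on graphs}
\label{sec:dir}

We first fix the notation and recall some classical facts, for which we refer to \cite{doyle}.

\subsection{Equilibrium}

Let $G$ be a connected undirected graph on $n$ nodes, without loops, with adjacency matrix $A$ and degrees $d_i=\sum_j A_{ij}\le d$. The graph is unweighted and $d$ is an integer, unless weights are explicitly allowed. We write $D=\mathrm{diag}(d_1,\dots,d_n)$, $L=D-A$ for the Laplacian, $L^+$ for its pseudo-inverse and $e_i$ for the $i$-th unit vector.

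The nodes are partitioned into $K$ classes $V_1,\dots,V_K$ of sizes $n_1,\dots,n_K\ge2$. A \emph{seed set} is a set $S$ of nodes that meets every class. Seeds carry their true label, and the other nodes are \emph{free}. For each label $k$, let $T^{(k)}$ be the unique vector equal to 1 on $S\cap V_k$, to 0 on the other seeds, and such that
\begin{equation}\label{eq:laplace}
\forall i\notin S,\quad (LT^{(k)})_i=0.
\end{equation}
These vectors take values in $[0,1]$ and sum to 1 at each node.

Unless otherwise stated, $K=2$ and $T=T^{(1)}$. We then write
$$
L=\begin{bmatrix}L_1&-B\\-B^\top&L_2\end{bmatrix},\qquad \alpha=B1=L_11,\qquad \beta=B^\top1=L_21 .
$$
Thus $\alpha_i$ and $\beta_j$ count the neighbors of $i\in V_1$ and $j\in V_2$ in the other class, and $m=1^\top B1$ is the size of the cut. A \emph{cut edge} $(i,j)$ is always written with $i\in V_1$ and $j\in V_2$. The matrices $L_1,L_2$ are positive definite. Their inverses are non-negative, with $i$-th diagonal entry at least $1/d_i$.

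\subsection{Dipoles}

For $a\in V_1$ and $b\in V_2$, we call \emph{dipole} the vector
$$
v^{ab}=L^+(e_a-e_b).
$$
It is maximal at $a$ and minimal at $b$. For any seed set, the vector $\mu=LT$ is non-negative on $V_1$, non-positive on $V_2$, zero on free nodes, and sums to 0. Let $\Phi=\sum_{a\in V_1}\mu_a>0$ and let $\bar T$ be the mean of $T$ over all nodes. By superposition,
\begin{equation}\label{eq:super}
T-\bar T1=L^+\mu=\sum_{a\in V_1,\,b\in V_2}\frac{\mu_a|\mu_b|}{\Phi}\,v^{ab}.
\end{equation}

\section{Node classification algorithms}
\label{sec:algo}

This section describes the algorithm of \cite{bonald} and the wider families of rules covered by our bounds. A rule is \emph{uniformly consistent} on a given partitioned graph if it labels all free nodes correctly for all seed sets.

\subsection{Binary classification}

A \emph{threshold rule} selects a real number $\theta$, gives label 1 to the free nodes with $T_i>\theta$ and label 2 to the other free nodes. The threshold may depend on the graph, on the seeds and even on the true classes. The Dirichlet classifier corresponds to $\theta=\bar T$. Other instances are the threshold $\frac12$ and the class mass normalization of \cite{zhu}, the partial centering of \cite{bonald} and the largest-gap rule of \cite{wu}.

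We say that the classes are \emph{separable} if
\begin{equation}\label{eq:sep}
\forall a,i\in V_1,\ \forall b,j\in V_2,\quad v^{ab}_i>v^{ab}_j .
\end{equation}
In terms of the effective resistance $R$, this reads $R_{ia}+R_{jb}<R_{ib}+R_{ja}$, so that the partition is a split of the resistance metric in the sense of Buneman \cite{buneman}. The following consequence of \eqref{eq:super} shows that it is enough to consider two seeds. The appendix contains the proofs of all our statements.

\begin{lemma}\label{lem:two}
Weights being allowed, the Dirichlet classifier is uniformly consistent if and only if every dipole is positive on $V_1$ and non-positive on $V_2$. Some threshold rule is uniformly consistent if and only if the classes are separable, in which case it suffices to give label 1 to the $n_1$ hottest nodes.
\end{lemma}

With one seed per class, Poisson learning \cite{poisson} also thresholds a dipole. Separability is therefore necessary for the uniform consistency of that algorithm too.

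\subsection{Multi-class classification}

For any $K\ge2$, a \emph{monotone rule} gives each free node $i$ a label $k$ maximizing $f_k(T^{(k)}_i)$. The functions $f_1,\dots,f_K$ are strictly increasing and may again depend on the graph, the seeds and the true classes. Ties are broken arbitrarily. The Dirichlet classifier corresponds to $f_k(x)=x-\bar T^{(k)}$. Threshold rules are monotone rules.

\section{Analysis}
\label{sec:analysis}

We now bound the cut of any graph on which these rules are uniformly consistent. Nothing is assumed about the structure of the classes.

\subsection{Temperature centering}

\begin{theorem}\label{theo:mean}
If the Dirichlet classifier is uniformly consistent, then
$$
m\le d(d+1)\,\frac{\min(n_1,n_2)}{n-1}.
$$
\end{theorem}

In particular, if one class is more than $d(d+1)$ times larger than the other, the Dirichlet classifier fails for some seeds, even when the classes are joined by a single edge.

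\subsection{Arbitrary thresholds}

To defeat all thresholds at once, we draw two independent cut edges $(i,b)$ and $(a,j)$, take $a$ and $b$ as the seeds, and compare $i$ with $j$. Each of these two nodes is adjacent to the seed of the wrong class. The mean difference of their potentials can be computed exactly.

\begin{lemma}\label{lem:identity}
Weights being allowed, the singular values of $M=L_1^{-1/2}BL_2^{-1/2}$ satisfy $1=\sigma_1>\sigma_2\ge\sigma_3\ge\dots$, and
\begin{equation}\label{eq:identity}
\sum_{a,i\in V_1}\sum_{b,j\in V_2}B_{ib}B_{aj}\,(v^{ab}_i-v^{ab}_j)=m\Big(1-2\sum_{r\ge2}\frac{\sigma_r^2}{1-\sigma_r^2}\Big).
\end{equation}
\end{lemma}

In the block model of \cite{bonald}, the matrix $B$ has rank one and the last sum vanishes. The lemma shows that separability always forces $M$ to be close to rank one. This gives a first bound, valid for any weights.

\begin{corollary}\label{cor:weighted}
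If the classes of a weighted graph are separable, then
$$
\sum_{i\in V_1,\,j\in V_2}\frac{A_{ij}^2}{d_id_j}<\frac32 ,
$$
and there are more than $\frac23(m/d)^2$ cut edges, where $m$ is the weight of the cut.
\end{corollary}

For two equal blocks with fixed positive weights, $m/d$ is proportional to $n$. This graph has spectral sparsifiers with $O(n)$ edges \cite{batson}, but any separable graph that approximates its degrees and its cut within constant factors needs $\Omega(n^2)$ edges.

To obtain the exact constant, we must also control the nodes that have many neighbors in the other class. This is the role of the next lemma.

\begin{lemma}\label{lem:local}
If the classes are separable and $m\ge 2d$, then each cut edge $(a,j)$ satisfies
$$
m<(d-\alpha_a)(d-\beta_j)+\alpha_a+\beta_j-1 .
$$
\end{lemma}

It follows that $m\le d^2$ for all separable classes. The proof does not use the linearity of \eqref{eq:laplace}, so that the bound $m\le d^2$ also holds for any uniformly consistent thresholding of the variational $p$-Laplacian method \cite{alaoui}, with $1<p<\infty$. For heat diffusion, the two lemmas lead to our main result.

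\begin{theorem}\label{theo:main}
If $d\ge11$ and $m\ge d^2/2$, then the classes are not separable: there is a set of two seeds for which every threshold rule makes an error.
\end{theorem}

\subsection{Larger cuts}

When $m$ is much larger than $d^2$, the failure is not limited to a single node. Let $m_{kl}$ be the number of edges between $V_k$ and $V_l$.

\begin{proposition}\label{prop:errors}
For any $K\ge2$, there is a seed set for which every monotone rule misclassifies at least
$$
\left\lfloor\frac{m_{12}-(K-2)d^2}{d^2+2d}\right\rfloor
$$
free nodes.
\end{proposition}

Nor is it limited to carefully chosen seeds, provided that the cut reaches all nodes.

\begin{proposition}\label{prop:random}
Let $K=2$ and assume that each node has at least $\delta\ge1$ neighbors in the other class. Draw $s_1\ge1$ seeds in $V_1$ and $s_2\ge1$ seeds in $V_2$, as independent uniform subsets. The probability that some threshold labels all free nodes correctly is at most
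$$
\frac{d^2}{\delta}\left(\frac{s_1}{n_1}+\frac{s_2}{n_2}\right).
$$
\end{proposition}

\subsection{More than two labels}

In the model of \cite{bonald}, all edges between blocks have the same weight, so that the weight leaving a block is shared among the other blocks in proportion to their sizes. This assumption is essentially necessary, on any graph.

\begin{proposition}\label{prop:rigid}
Let $K\ge3$, weights being allowed, and let $m_k=\sum_{l\ne k}m_{kl}$. If the Dirichlet classifier is uniformly consistent, then
$$
\forall k\ne l,\quad\left|m_{kl}-\frac{n_l}{n-n_k}\,m_k\right|\le2(K-2)d .
$$
\end{proposition}

\section{Examples}
\label{sec:ex}

We first show that the bounds on the cut are sharp, then apply them to random graphs.

\subsection{Extremal graphs}

We use the following consequence of \cite[Theorem 1.1]{cook}. There is an absolute constant $\kappa$ such that, for all $k\ge3$ and all even $N\ge k^2$, some $k$-regular graph on $N$ nodes has all adjacency eigenvalues but the largest in $[-\kappa\sqrt k,\kappa\sqrt k]$.

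Given even numbers $n_1,n_2\ge d^2$, put such a graph of degree $k=d-1$ on each class, and join the classes by any matching of $m\ge1$ edges. The resulting graph has maximum degree $d$. Let $\pi=\min(n_1,n_2)/n$.

\begin{theorem}\label{theo:sharp}
There is an absolute constant $C$ such that, for all $d\ge C$, this graph has the following properties.
\begin{enumerate}
\item[(i)] If $m\le(\pi-C/\sqrt d)\,d^2$, the Dirichlet classifier is uniformly consistent.
\item[(ii)] If $m\le(\frac12-C/\sqrt d)\,d^2$, the classes are separable.
\item[(iii)] If $m=n_1=n_2$, the Dirichlet classifier makes at most $C\ell^2m/d^2$ errors for every seed set, where $\ell=\log m/\log d$.
\end{enumerate}
\end{theorem}

For fixed $\pi$ and all even class sizes at least $d^2$, Theorems \ref{theo:mean}, \ref{theo:main} and \ref{theo:sharp} give the largest cut compatible with uniform consistency as $d\to\infty$:
$$
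\begin{array}{ll}
\pi d^2+O(d^{3/2})&\quad\text{for the Dirichlet classifier,}\\[2pt]
\frac12d^2+O(d^{3/2})&\quad\text{for the best threshold rule.}
\end{array}
$$
The mean temperature is thus asymptotically as good as any threshold for balanced classes, and loses a factor $2\pi$ otherwise. By (iii), Proposition \ref{prop:errors} is tight for $K=2$ and $m\ge 2d^2$ up to a factor $O(\ell^2)$, which is a constant when $m$ is polynomial in $d$.

The graphs of (iii) also show that the limit comes from the method and not from the data. Each node has $d-1$ of its $d$ neighbors in its own class. The vector $1_{V_1}-1_{V_2}$ is an eigenvector of $L$ with eigenvalue 2, and the other non-zero eigenvalues are at least $k-\kappa\sqrt k$. For large $d$, spectral bisection recovers the classes exactly, while no threshold rule is uniformly consistent.

\subsection{Stochastic block model}

Take two blocks of size $n/2$, with independent edges of probability $p$ within blocks and $q\le p$ between blocks, and assume that $np/\log n\to\infty$ and $n^2q\to\infty$. With high probability, the graph is connected, $m\sim n^2q/4$ and the maximum degree is equivalent to $n(p+q)/2$. By Theorem \ref{theo:main}, no threshold rule is uniformly consistent, with high probability, as soon as
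$$
2q\ge(1+\varepsilon)(p+q)^2
$$
for some fixed $\varepsilon>0$. This holds whenever $p/q$ is fixed and $p\to0$. In this regime, the extension to stochastic block models suggested in \cite{bonald} must therefore restrict the seeds or allow errors.

The first experiment of \cite{bonald} has $n=10\,000$, $p=10^{-2}$ and $q=10^{-3}$. The mean cut is $25\,000$ and the mean degree about 55. With overwhelming probability, $m\ge20\,000$ and all degrees are at most 200, so that Theorem \ref{theo:main} applies. The good scores reported there concern hundreds of random seeds and do not contradict this.

\section{Conclusion}
\label{sec:conc}

We have shown that thresholded heat diffusion can be exact for all seeds only if the two classes are joined by fewer than $d^2/2$ edges, for $d\ge11$, that temperature centering lowers this limit to about $\pi d^2$, and that both constants are optimal.

For three labels or more, we have obtained necessary conditions but not the optimal constant. It also remains to find the second-order term of the largest separable cut, and its value for small degrees.

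\appendix

\section*{Appendix}

We write $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$ and $\|\cdot\|_F$ for the Frobenius product and norm, and $\|\cdot\|$ for the Euclidean and operator norms.

\section{Proof of Lemma \ref{lem:two}}

\begin{proof}
By \eqref{eq:super}, the centered temperature is a non-zero combination of dipoles with non-negative coefficients. So both conditions are sufficient, and under \eqref{eq:sep} the $n_1$ hottest nodes are those of $V_1$.

Conversely, for $S=\{a,b\}$, the centered temperature is a positive multiple of $v^{ab}$. Correct classification gives the required inequalities at free nodes. They extend to $a$ and $b$, because $v^{ab}$ is maximal at $a$ and minimal at $b$ and each class contains a free node. In particular, if \eqref{eq:sep} fails for some $a,b$, then every threshold makes an error with these two seeds.
\end{proof}

\section{Proof of Theorem \ref{theo:mean}}

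\begin{proof}
Let $\tau=L_1^{-1}1$ and $\eta=B^\top\tau$. These vectors are non-negative and
$$
1^\top\eta=\alpha^\top\tau=1^\top L_1\tau=n_1 .
$$
Fix a cut edge $(a,j)$ and take $S=\{a\}\cup(V_2\setminus\{j\})$. The restriction $T'$ of $T$ to $V_1$ satisfies $L_1T'=\mu_ae_a+T_jBe_j$, where $\mu_a=(LT)_a\le d$. Multiplying by $\tau^\top$, we get
$$
n\bar T=T_j+1^\top T'\le T_j+d\tau_a+T_j\eta_j .
$$
Node $j$ is correctly classified, so that $T_j\le\bar T$ and $(n-1-\eta_j)T_j\le d\tau_a$. Now $\eta_j\le n_1\le n-1$, and $T_j\ge1/d$ because $j$ is a free neighbor of $a$. Hence
$$
n-1\le d^2\tau_a+\eta_j .
$$
Summing over the cut edges gives
$$
m(n-1)\le d^2\alpha^\top\tau+\beta^\top\eta\le d(d+1)n_1 .
$$
Since only the weak inequality $T_j\le\bar T$ was used, the same argument applies to $1-T$ with the classes exchanged.
\end{proof}

\section{Proof of Lemma \ref{lem:identity} and Corollary \ref{cor:weighted}}

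\begin{proof}
Let $X$ be the block of $L^+$ indexed by $V_1\times V_2$ and let
$$
E=B-\frac{\alpha\beta^\top}m .
$$
Extend $\alpha$ and $\beta$ by zeros to vectors of dimension $n$. Since
$v^{ab}_i-v^{ab}_j=L^+_{ia}+L^+_{jb}-L^+_{ib}-L^+_{aj}$, the left-hand side of \eqref{eq:identity} is
$$
\alpha^\top L^+\alpha+\beta^\top L^+\beta-2m\langle B,X\rangle .
$$
From $L1_{V_1}=\alpha-\beta$ we get $(\alpha-\beta)^\top L^+(\alpha-\beta)=m$. So this expression equals $m(1-2\langle E,X\rangle)$.

Let $M=\sum_r\sigma_ru_rw_r^\top$ be a singular value decomposition. The matrix
$$
\begin{bmatrix}I&-M\\-M^\top&I\end{bmatrix}
$$
is congruent to $L$, hence positive semi-definite with a kernel of dimension 1. Its eigenvalues include the numbers $1-\sigma_r$. Thus $\sigma_1=1>\sigma_2$, and we can take $u_1=L_1^{1/2}1/\sqrt m$ and $w_1=L_2^{1/2}1/\sqrt m$. Put $x_r=L_1^{1/2}u_r$ and $y_r=L_2^{1/2}w_r$. Then $x_1y_1^\top=\alpha\beta^\top/m$, so that
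\begin{equation}\label{eq:E}
E=\sum_{r\ge2}\sigma_rx_ry_r^\top,\qquad \|L_1^{-1/2}EL_2^{-1/2}\|_F^2=\sum_{r\ge2}\sigma_r^2 .
\end{equation}
For $r\ge2$, we have $1^\top x_r=\sqrt m\,u_1^\top u_r=0$ and
$$
L\begin{bmatrix}\sigma_rL_1^{-1/2}u_r\\L_2^{-1/2}w_r\end{bmatrix}=(1-\sigma_r^2)\begin{bmatrix}0\\y_r\end{bmatrix}.
$$
Apply $L^+$ and take the scalar product with $(x_r,0)$, which is orthogonal to the constants. This gives $\sigma_r=(1-\sigma_r^2)\,x_r^\top Xy_r$. Hence $\langle E,X\rangle=\sum_{r\ge2}\sigma_r^2/(1-\sigma_r^2)$, which proves the lemma.

If the classes are separable, then \eqref{eq:identity} is positive and $\sum_{r\ge1}\sigma_r^2<\frac32$. Keeping only the diagonal entries of the non-negative matrices $L_1^{-1}$ and $L_2^{-1}$, we obtain
$$
\frac32>\|M\|_F^2=\mathrm{tr}(L_1^{-1}BL_2^{-1}B^\top)\ge\sum_{i,j}\frac{B_{ij}^2}{d_id_j}.
$$
By the Cauchy--Schwarz inequality, the number of cut edges is at least $m^2/\|B\|_F^2>\frac23(m/d)^2$.
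\end{proof}

\section{Proof of Lemma \ref{lem:local}}

\begin{proof}
We treat the more general equation $\sum_{y}A_{xy}\varphi(T_x-T_y)=0$ at each free node $x$, where $\varphi$ is continuous, odd and strictly increasing. Its solution still takes values in $[0,1]$. Heat diffusion corresponds to $\varphi(x)=x$ and the $p$-Laplacian to $\varphi(x)=\mathrm{sign}(x)|x|^{p-1}$.

Take $S=\{a\}\cup(V_2\setminus\{j\})$, and let $W=V_1\setminus\{a\}$ and $t=T_j$. Since some threshold is correct, we have $t<T_i\le1$ for all $i\in W$. The equation at $j$ gives
$$
(d-\beta_j)\varphi(t)\ge\sum_{i\in V_1}A_{ij}\varphi(T_i-t)\ge\varphi(1-t)>0 .
$$
Summing the equations over $W$ gives
$$
\sum_{i\in W,\,b\in V_2}A_{ib}\varphi(T_i-T_b)=\sum_{i\in W}A_{ia}\varphi(1-T_i)\le(d-\alpha_a)\varphi(1-t).
$$
All terms on the left are non-negative. There are $m'=m-\alpha_a-\beta_j+1\ge1$ cut edges that contain neither $a$ nor $j$, and each contributes more than $\varphi(t)$. Therefore
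$$
m'\varphi(t)<(d-\alpha_a)(d-\beta_j)\varphi(t),
$$
and we divide by $\varphi(t)>0$.
\end{proof}

\section{Proof of Theorem \ref{theo:main}}

\begin{proof}
Assume that the classes are separable, with $d\ge11$ and $m\ge d^2/2$. Let $\Sigma=\sum_{r\ge2}\sigma_r^2$, and let $\mathbb E$ denote the average over the cut edges $(a,b)$. We derive incompatible upper and lower bounds on $\Sigma$.

\medskip\noindent\emph{Upper bound.}
All terms on the left of \eqref{eq:identity} are non-negative. We keep those with $i=a$ or $j=b$. In such a term, if it is non-zero, $(a,b)$ is a cut edge and $(i,j)$ is a cut edge containing $a$ or $b$, and each such pair of edges occurs exactly once. So these terms add up to $m\,\mathbb E[I_{ab}]$, where $I_{ab}$ is the sum of $v^{ab}_i-v^{ab}_j$ over the cut edges $(i,j)$ containing $a$ or $b$.

Fix a cut edge $(a,b)$. By separability, we can add a constant to $v^{ab}$ to obtain a vector $v$ that is positive on $V_1$ and negative on $V_2$. Define the non-negative numbers
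$$
x=v_a,\quad y=-v_b,\quad x'=-\sum_{j\in V_2\setminus\{b\}}A_{aj}v_j,\quad y'=\sum_{i\in V_1\setminus\{a\}}A_{ib}v_i .
$$
Then $I_{ab}=\alpha_ax+\beta_by+x'+y'$. The equations $(Lv)_a=1$ and $(Lv)_b=-1$ imply
$$
1\le dx+y+x',\qquad 1\le x+dy+y' .
$$
Multiply these inequalities respectively by
$$
\lambda=\frac{d\alpha_a-\beta_b}{d^2-1},\qquad\lambda'=\frac{d\beta_b-\alpha_a}{d^2-1},
$$
which lie in $[0,1]$ because $1\le\alpha_a,\beta_b\le d$, and add them. Since $d\lambda+\lambda'=\alpha_a$ and $\lambda+d\lambda'=\beta_b$, we get $I_{ab}\ge\lambda+\lambda'=(\alpha_a+\beta_b)/(d+1)$. By Lemma \ref{lem:identity},
\begin{equation}\label{eq:upper}
2\Sigma\le1-\frac{\mathbb E[\alpha_a+\beta_b]}{d+1}.
\end{equation}

\medskip\noindent\emph{Lower bound.}
Let $t=1/(d(d+1))$. Expanding
$$
\|L_1^{-1/2}EL_2^{-1/2}-tL_1^{1/2}BL_2^{1/2}\|_F^2\ge0
$$
and using \eqref{eq:E}, we obtain
\begin{equation}\label{eq:lower}
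\Sigma\ge2t\langle E,B\rangle-t^2Z,\qquad Z=\sum_{a,i\in V_1}\sum_{b,j\in V_2}B_{ib}B_{aj}L_{ia}L_{jb}.
\end{equation}
Here $\langle E,B\rangle=m-\mathbb E[\alpha_a\beta_b]$. The product $L_{ia}L_{jb}$ is at most $d^2$ if $i=a$ and $j=b$, non-positive if exactly one of these equalities holds, and at most $(A_{ia}+A_{jb})/2$ otherwise. Moreover, since $\alpha_i\alpha_a\le(\alpha_i^2+\alpha_a^2)/2$,
$$
\sum_{a,i\in V_1}A_{ia}\alpha_i\alpha_a\le\sum_{a\in V_1}\alpha_a^2(d-\alpha_a)=m\,\mathbb E[\alpha_a(d-\alpha_a)],
$$
and similarly on $V_2$. Hence
\begin{equation}\label{eq:Z}
2Z\le m\,\mathbb E\big[2d^2+\alpha_a(d-\alpha_a)+\beta_b(d-\beta_b)\big].
\end{equation}

\medskip\noindent\emph{Comparison.}
Together, \eqref{eq:upper}, \eqref{eq:lower} and \eqref{eq:Z} give $\mathbb E[F(\alpha_a,\beta_b)]\le0$, where
$$
F(x,y)=4t(m-xy)-t^2m\big(2d^2+x(d-x)+y(d-y)\big)+\frac{x+y}{d+1}-1 .
$$
We show that $F(x,y)>0$ whenever $(x,y)=(\alpha_a,\beta_b)$ for some cut edge $(a,b)$. Let $g=\sqrt{xy}\in[1,d]$. Since $m\ge2d$, Lemma \ref{lem:local} and the inequality $x+y\ge2g$ give
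$$
\frac{d^2}2\le m<d^2-(d-1)(x+y)+xy-1\le d^2-2(d-1)g+g^2-1 .
$$
So the convex function $h(s)=s^2-2(d-1)s+d^2/2-1$ is positive at $g$. For $d\ge11$,
$$
h(d/3)=-\frac{d^2-12d+18}{18}<0,\qquad h(d)=-\frac{d^2}2+2d-1<0,
$$
and therefore $g<d/3$.

The coefficient of $m$ in $F$ is at least $t(4-\frac52td^2)>0$. Replacing $m$ by $d^2/2$, we get
\begin{align*}
(d+1)^2F(x,y)&\ge\frac{d+2}2(x+y)+\frac{x^2+y^2}2-4\Big(1+\frac1d\Big)xy-1\\
&\ge(d+2)g-\Big(3+\frac4d\Big)g^2-1 .
\end{align*}
The last expression is concave in $g$. It equals $d-2-4/d>0$ at $g=1$ and $2d/9-1>0$ at $g=d/3$. Hence $F(x,y)>0$, a contradiction. The statement about two seeds follows from the proof of Lemma \ref{lem:two}.
\end{proof}

\section{Proof of Proposition \ref{prop:errors}}

\begin{proof}
Let $r$ be the stated integer, which we may assume positive. Since $m_{12}\ge2rd$, a greedy choice gives $r$ disjoint edges $(i_1,b_1),\dots,(i_r,b_r)$ between $V_1$ and $V_2$. Take as seeds the non-empty set $S_1=V_1\setminus\{i_1,\dots,i_r\}$, the nodes $b_1,\dots,b_r$ and one node of each other class. Let $u=1-T^{(1)}\ge T^{(2)}$. Each node $i\in\{i_1,\dots,i_r\}$ is a free neighbor of a seed of label 2, so that $u_i\ge T^{(2)}_i\ge1/d$.

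The entries of $Lu$ sum to 0, vanish at free nodes and are at most $d$. Since $u=0$ on $S_1$,
$$
\sum_{x\in S_1}\sum_jA_{xj}u_j\le(r+K-2)d .
$$
At least $m_{12}-rd$ edges join $S_1$ to $V_2$, and at most $(r+K-2)d^2$ of them end at a node $j$ with $u_j\ge1/d$. By the choice of $r$, at least $rd$ edges remain. So the set $U=\{j\in V_2:u_j<1/d\}$ has at least $r$ nodes, all of them free.

For $i\in\{i_1,\dots,i_r\}$ and $j\in U$, we have $T^{(1)}_j>T^{(1)}_i$ and $T^{(2)}_j<T^{(2)}_i$. If a monotone rule gives label 1 to $i$, then
$$
f_1(T^{(1)}_j)>f_1(T^{(1)}_i)\ge f_2(T^{(2)}_i)>f_2(T^{(2)}_j),
$$
and $j$ does not get label 2. So the rule misclassifies all of $i_1,\dots,i_r$ or all of $U$.
\end{proof}

\section{Proof of Proposition \ref{prop:random}}

\begin{proof}
We may assume that $s_1<n_1$ and $s_2<n_2$, as the bound is trivial otherwise. If some threshold is correct, there is then some $\theta\in(0,1)$ with $T>\theta$ on $V_1$ and $T<\theta$ on $V_2$.

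Let $S_1=S\cap V_1$. Let $b$ be the seed of least index in $V_2$, and $i$ its neighbor of least index in $V_1$. Given the seeds, let $h$ be the probability that the random walk started at $i$ visits $S_1$ before $V_2$. If $i\in S_1$, then $h=1$. Otherwise, the walk moves directly to $b$ with probability at least $1/d$, and stopping it on $S_1\cup V_2$ gives
$$
0<T_i-\theta\le(1-\theta)h-\theta/d .
$$
In both cases, $\theta\ge\frac12$ implies $h\ge1/d$.

The walk leaves $V_1$ with probability at least $\delta/d$ at each step, so it visits at most $d/\delta$ nodes on average before reaching $V_2$. As the walk is independent of $S_1$, the mean of $h$ is at most $ds_1/(\delta n_1)$. By Markov's inequality, $h\ge1/d$ has probability at most $d^2s_1/(\delta n_1)$. The case $\theta\le\frac12$ is symmetric.
\end{proof}

\section{Proof of Proposition \ref{prop:rigid}}

\begin{proof}
Take as seeds one node $a\in V_k$ and all nodes outside $V_k$. Let $f=T^{(k)}-T^{(l)}$, with mean $\bar f$. Outside $V_k$, this vector equals $-1$ on $V_l$ and 0 elsewhere. On $V_k$ we have $f\ge\bar f$, by consistency and because $f_a=1$. Hence $n\bar f\ge n_k\bar f-n_l$, that is, $\bar f\ge-n_l/(n-n_k)$. Summing $Lf$ over $V_k$, we get
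$$
2d\ge(Lf)_a=\sum_{i\in V_k,\,j\notin V_k}A_{ij}(f_i-f_j)\ge m_{kl}-\frac{n_l}{n-n_k}\,m_k .
$$
For fixed $k$, the $K-1$ numbers on the right sum to 0. As each is at most $2d$, each is at least $-2(K-2)d$.
\end{proof}

\section{Proof of Theorem \ref{theo:sharp}}

\begin{proof}
All implicit constants are absolute, and $k=d-1$ is large enough. Write $L=L_0+NN^\top$, where $L_0$ is the Laplacian of the graph without the matching and $N$ has one column $e_i-e_j$ for each cut edge $(i,j)$, so that $\|N\|=\sqrt2$. Let $\Gamma=L_0^+$, and let $\Pi$ be the orthogonal projection on the vectors that sum to 0 on each class. The matrix $\Gamma$ is block diagonal, and its block on $V_r$ is
\begin{equation}\label{eq:series}
\frac1k\sum_{t\ge0}\Big(P_r^t-\frac{11^\top}{n_r}\Big),\qquad\text{with}\quad\Big\|P_r^t-\frac{11^\top}{n_r}\Big\|\le\Big(\frac\kappa{\sqrt k}\Big)^t,
\end{equation}
where $P_r$ is the transition matrix of the $k$-regular graph on $V_r$. Let $\varepsilon=k^{-1/2}$. Isolating first the term $t=0$, then the terms $t\le2$, and using $P_r\ge0$ and $n_r\ge k^2$, we get
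\begin{equation}\label{eq:Gamma}
\|\Gamma-\Pi/k\|=O(\varepsilon/k),\qquad\min_{x,y}\Gamma_{xy}\ge-O(\varepsilon/k^2).
\end{equation}

Let $\mu$ be the difference between a probability vector on $V_1$ and a probability vector on $V_2$. Put $v=L^+\mu$, $c=N^\top v$ and $z=\Pi v$. Then $L_0v=\mu-Nc$, and summing this equation over $V_1$ gives $1^\top c=1$. Since $v$ has mean 0, there is a scalar $\gamma$ such that
\begin{equation}\label{eq:system}
v=\frac\gamma n(n_21_{V_1}-n_11_{V_2})+z,\qquad z=\Gamma(\mu-Nc),\qquad c=\gamma1+N^\top z .
\end{equation}

\medskip\noindent\emph{Statements (i) and (ii).}
Here $m\le k^2$, and we take $\mu=e_a-e_b$. The projection of $c$ on the constants has norm $m^{-1/2}$, and the orthogonal component has norm at most $\|N^\top z\|=O((1+\|c\|)/k)$. Hence $\|c\|=O(m^{-1/2})$. By \eqref{eq:Gamma} and \eqref{eq:system},
$$
z=\Pi\mu/k+w,\qquad\|w\|=O\Big(\frac\varepsilon k+\frac1{k\sqrt m}\Big)=O\Big(\frac\varepsilon{\sqrt m}\Big).
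$$
The vector $N1$ has entries in $[-1,1]$ and norm $\sqrt{2m}$, while $\|\Pi\mu\|_1\le4$. Therefore
$$
\gamma m=1-(N1)^\top z=1+O(\varepsilon).
$$
Let $i\in V_1\setminus\{a\}$. If $i$ is matched to some $j$, then $(\Pi\mu)_i\le0$ and $(\Pi\mu)_j\ge-1$, so that
$$
(Nc)_i=\gamma+z_i-z_j\le\frac1k+O\Big(\frac1m+\frac\varepsilon{\sqrt m}\Big).
$$
If $i$ is not matched, $(Nc)_i=0$ and the same bound holds. Since $(\Pi Nc)_i=(Nc)_i-1/n_1$, it follows from \eqref{eq:Gamma} and $\sqrt m\le k$ that
$$
(\Gamma Nc)_i\le\frac{(Nc)_i}k+O\Big(\frac\varepsilon{k\sqrt m}\Big)\le\frac1{k^2}+O\Big(\frac\varepsilon m\Big).
$$
Finally, $(\Gamma\mu)_i=\Gamma_{ia}\ge-O(\varepsilon/m)$ and $m/k^2=m/d^2+O(\varepsilon)$. Substituting in \eqref{eq:system}, and arguing symmetrically for $j\in V_2\setminus\{b\}$, we obtain
$$
m\,v^{ab}_i\ge\frac{n_2}n-\frac m{d^2}-O(\varepsilon),\qquad -m\,v^{ab}_j\ge\frac{n_1}n-\frac m{d^2}-O(\varepsilon).
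$$
These bounds extend to $i=a$ and $j=b$, where the dipole is extremal. For $C$ large enough, both right-hand sides are positive in case (i), and their sum is positive in case (ii). We conclude by Lemma \ref{lem:two}.

\medskip\noindent\emph{Statement (iii).}
By \eqref{eq:super}, the centered temperature of any seed set is a positive multiple of $v$ for some $\mu$ as above. Now $N1=1_{V_1}-1_{V_2}$, so that $(N1)^\top z=0$ and $\Gamma N1=0$. By \eqref{eq:system},
$$
\gamma=1/m,\qquad z=\Gamma\mu-\Gamma NN^\top z .
$$
Let $t_0=\lceil3\ell\rceil$ and $\rho=8\ell/k$, and note that $\ell\ge2$. Since $\kappa/\sqrt k\le d^{-1/3}\le\frac12$, the terms $t\ge t_0$ of \eqref{eq:series} contribute at most $2/(km)$ in absolute value to each entry. So all entries of $\Gamma$ are at least $-(t_0+2)/(km)\ge-\rho/m$, and all columns have $\ell_1$ norm at most $(2t_0+2)/k\le\rho$.

We claim that there are at most $32\rho^2m$ errors. This is trivial if $\rho>\frac14$, as $n=2m$. Otherwise, $\|z\|_1\le2\rho+2\rho\|z\|_1$ gives $\|z\|_1\le4\rho$, and thus $\|z-\Gamma\mu\|_1\le8\rho^2$. For $i\in V_1$,
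$$
v_i\ge\frac1{2m}-\frac\rho m-|(z-\Gamma\mu)_i|\ge\frac1{4m}-|(z-\Gamma\mu)_i|,
$$
and the same bound holds for $-v_i$ when $i\in V_2$. Each misclassified node therefore contributes at least $1/(4m)$ to $\|z-\Gamma\mu\|_1$, which proves the claim.
\end{proof}

\end{document}
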